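\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\lea}{<^{+}}
\newcommand{\eqa}{=^{+}}
\newcommand{\lem}{<^{\ast}}
\newcommand{\gem}{>^{\ast}}
\newcommand{\eqm}{=^{\ast}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ml}{\underline{\mathbf{m}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\HH}{\mathbf{H}}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\begin{document}
\title{\vspace*{-3pc}Algorithmic Purification Without an Ancilla}
\author{Claude}
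\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether quantum deficiency of randomness, defined by lower computable tests with no access to the reference state, can tell a mixture from a superposition. We show that there is a pure $n$ qubit state with respect to which every state has deficiency at most $0$. We show that another pure state has the same deficiency function as the maximally mixed state, up to a constant independent of $n$. More generally, every mixed state $\rho$ with rational entries is matched by a pure state on the same qubits up to $2\K(\rho/n)+O(1)$, and one of the two inequalities holds for all $\rho$ with an absolute constant. The proofs use an operator form of the complex plank theorem. The pure states that match the maximally mixed state up to a constant are doubly exponentially rare, and none of them is real or a product state. For fixed $k\geq 2$, the least rank that matches it on $k$ copies, up to a large enough constant, is $\Theta(n)$.
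\end{abstract}

\section{Introduction}
Every mixed quantum state can be purified by adding qubits. Without the added qubits, mixtures and superpositions are different objects. A pure state rules out every state orthogonal to it, whereas the maximally mixed state rules out nothing.

In this paper, we ask whether algorithmic tests of randomness can see this difference. \citet{Epstein19} defined the deficiency of randomness $\dd(\sigma|\rho)$ of a state $\sigma$ with respect to an arbitrary, possibly non computable, state $\rho$. It aggregates all lower computable positive matrices whose expected value under $\rho$ is at most $1$. The programs for these tests are not given $\rho$. The function $\dd(\cdot|\rho)$ records which states refute the hypothesis $\rho$, and by how many bits.

Can a pure state have the same deficiency function as a mixed one? In the extreme case, is there a pure state that nothing refutes? The classical analogue is false, because a point mass gives infinite deficiency to every other string. A random choice also fails: with respect to a typical pure $n$ qubit state, some state has deficiency at least $n-O(\log n)$. Nevertheless both answers are yes. With all constants independent of $n$, we prove the following.
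\begin{enumerate}
\item There is a pure $n$ qubit state $\xi$ with $\dd(\sigma|\xi)\leq 0$ for all $\sigma$.
\item For every $n$ qubit state $\rho$ there is a pure $n$ qubit state $\xi$ such that $\dd(\xi|\rho)<O(1)$ and $\dd(\sigma|\xi)<\dd(\sigma|\rho)+O(1)$ for all $\sigma$. If $\rho$ has rational entries, then also $\dd(\sigma|\rho)<\dd(\sigma|\xi)+2\K(\rho/n)+O(1)$, where $\K$ is Kolmogorov complexity.
\end{enumerate}
These are Theorems \ref{thm:neutral} and \ref{thm:purify}. In particular, the G\'acs entropy of every $n$ qubit state $\sigma$ equals $n-\dd(\sigma|\xi)\pm O(1)$ for a single pure state $\xi$. Both theorems come from one geometric fact. Given any weighted family of tests, there is a vector such that the tests that are small at this vector have a weighted sum of bounded operator norm (Theorem \ref{thm:plank}).

We then find the limits of this phenomenon. The pure states that match the maximally mixed state to within $j$ bits have measure about $\exp(-2^{n-j})$, up to logarithmic corrections to $j$ (Theorem \ref{thm:measure}). Real states and product states never match it (Theorem \ref{thm:realproduct}). The match also does not survive cloning. On $k\geq2$ copies, the smallest error of a state of rank $r\geq 2k$ has order $k^2n/r$, up to an additive constant depending on $k$ (Theorems \ref{thm:lower} and \ref{thm:upper}). So rank $1$ is enough for one copy, while two copies need rank $\Theta(n)$.

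In addition, we show that every state is typical of the universal semi-density matrix (Theorem \ref{thm:mu}). This answers a question in the last section of \citet{Epstein19}.

\section{Related Work}
\citet{Gacs01} introduced the universal semi-density matrix, quantum algorithmic entropy, and randomness tests for computable density matrices. The extension to non computable reference states is from \citet{Epstein19}, and is modeled on \citet{Levin84}. Later work on quantum tests includes \citet{NiesSc19}, \citet{Bhojraj21} and \citet{Epstein23}, where the reference state is computable. To our knowledge, the question of replacing a mixed reference state by a pure one has not been raised.

\citet{Levin76} constructed a \emph{neutral} measure, with respect to which every sequence is random; see also \citet{Gacs05} and \citet{DayMi13}. We borrow this word. Levin's tests can read the measure. Classical tests that cannot are called Hippocratic or blind \citep{KjosHanssen10,BienvenuEtAl11}, and the tests in this paper are of this kind. The restriction is essential here, since a test that could read $\xi$ could use large multiples of the projection onto its orthogonal complement.

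Random pure states imitate mixed states on small subsystems \citep{PopescuShWi06}, and pseudorandom states imitate random pure states against efficient observers \citep{JiLiSo18}. Those statements concern distributions of states and additive errors in probabilities. Ours concern one fixed state, tests with no resource bound, and multiplicative errors.

The closest geometric result is the complex plank theorem of \citet{Ball01}. It says that for unit vectors $v_j\in\C^N$ and weights with $\sum_j t_j^2=1$, some unit vector $z$ has $|\langle v_j|z\rangle|\geq t_j$ for all $j$. \citet{OrtegaMoreno22} simplified the proof. \citet{GlazyrinKaPo22} extended the theorem by maximizing a product of polynomials against a Gaussian weight and using subharmonicity. We use their method with a truncated logarithm. Ball's theorem controls tests one at a time, whereas deficiency of randomness requires a bound on their sum in the semidefinite order.

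\section{Conventions and Kolmogorov Complexity Tools}
We write $\K(x/y)$ for prefix complexity and $\m(x/y)$ for universal probability; see \citet{LiVi08}. Logarithms are base $2$, except for $\ln$. The relations $\lea$ and $\eqa$ hold up to an additive constant. The relations $\lem$, $\gem$ and $\eqm$ hold up to a positive multiplicative constant. Constants depend only on the universal machine, unless we say otherwise.

We use the standard facts
\[
\m(x/n)\eqm 2^{-\K(x/n)},\qquad \m(x,y/n)\gem\m(x/n)\m(y/n),\qquad \K(x,\K(x/n)/n)\eqa\K(x/n),
\]
and $\m(j/n)\gem j^{-2}$ for integers $j\geq1$. We fix finitely supported rational functions $\m_s(q)$, computable from $s$ and $n$, that increase to $\m(q/n)$.

\section{Quantum States and Tests}
The space of $n\geq1$ qubits is $\C^N$, where $N=2^n$. A \emph{state} is a density matrix. A semi-density matrix is positive semidefinite with trace at most $1$. We use the same letter for a unit vector and its density matrix, and write $\xi_x=\langle x|\xi\rangle$ for its amplitudes. For a matrix $A$ and any vector $v$, let $A[v]=\bra{v}A\ket{v}$. Thus $A\leq B$ means $A[v]\leq B[v]$ for all $v$.

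A matrix is \emph{elementary} if the real and imaginary parts of its entries are rational. A program $q$ \emph{lower computes} $\nu$ if it prints a nondecreasing sequence of elementary positive semidefinite matrices with limit $\nu$. As in \citet{Epstein24}, there is no restriction on their trace. For any string $q$, let $\nu_{q,s}$ be the last $N\times N$ matrix it prints in $s$ steps, ignoring all output from the first violation of this format. We set $\nu_{q,s}=0$ if there is none, so in particular $\nu_{q,0}=0$.

Let $\ml(\nu/n)$ be the sum of $\m(q/n)$ over the programs $q$ that lower compute $\nu$. A program lower computes at most one $N\times N$ matrix, and some lower compute none, so
\begin{equation}\label{eq:total}
\sum_\nu\ml(\nu/n)<1 .
\end{equation}

\begin{dff}[\citealp{Epstein19}]
For a semi-density matrix $\rho$, a \emph{$\rho$-test} is a lower computable $\nu$ with $\Tr\nu\rho\leq1$. The deficiency of randomness of a state $\sigma$ with respect to $\rho$ is
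\[
\dd(\sigma|\rho)=\log\Tr\T_\rho\sigma,\qquad\text{where}\qquad \T_\rho=\sum_{\rho\text{-tests }\nu}\ml(\nu/n)\,\nu .
\]
\end{dff}
The series can diverge, so we treat $\T_\rho$ as a quadratic form with values in $[0,\infty]$. An inequality between such forms on all vectors extends to all states by the spectral decomposition.

Let $\bmu$ be the universal semi-density matrix on $n$ qubits. It is lower computable given $n$. By Theorem 2 of \citet{Gacs01}, if $q$ lower computes a semi-density matrix $\tau$, then $\m(q/n)\tau\lem\bmu$. Hence $I\lem N\bmu$. Also $\bra{x}\bmu\ket{x}\eqm\m(x/n)$ for basis states, because the left side is a lower computable semimeasure. The G\'acs entropy of $\sigma$ is $\HH(\sigma)=\lceil-\log\Tr\bmu\sigma\rceil$.

\begin{prp}\label{prp:weights}
Suppose that for each $y$ in an arbitrary set $Y$, a fixed algorithm given $n$ and $y$ lower computes a $\rho$-test $\nu_y$. Then $\sum_{y\in Y}\m(y/n)\nu_y\lem\T_\rho$, with a constant depending only on the algorithm. In particular, $I\lem\T_\rho$.
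\end{prp}
\begin{proof}
From $n$ and $y$ one can compute a program $q_y$ for $\nu_y$, with $q_y$ different for different $y$. Then $\m(q_y/n)\gem\m(y/n)$, and $\m(q_y/n)\nu_y$ is one of the terms making up $\T_\rho$.
\end{proof}

The next proposition is the usual construction of a universal test, as in \citet{Gacs01}.

\begin{prp}\label{prp:universal}
For an elementary state $\rho$ there is a $\rho$-test $t_\rho$, lower computable uniformly from $\rho$, with $\T_\rho[v]\leq t_\rho[v]$ for all $v$ in the support of $\rho$. Furthermore $\T_{I/N}\eqm N\bmu$, and so $\dd(\sigma|I/N)\eqa n-\HH(\sigma)$.
\end{prp}
\begin{proof}
The projection $Q$ onto the support of $\rho$ is elementary and computable from $\rho$. Let $\nu'_{q,s}$ be $\nu_{q,s'}$ for the greatest $s'\leq s$ with $\Tr\nu_{q,s'}\rho\leq1$. The matrices $t_s=\sum_q\m_s(q)Q\nu'_{q,s}Q$ are nondecreasing and satisfy $\Tr t_s\rho\leq1$. They are bounded, because $\rho$ is invertible on its support. Let $t_\rho$ be their limit. If $q$ lower computes a $\rho$-test, then $\nu'_{q,s}=\nu_{q,s}$ for all $s$, which gives the first claim.

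For $\rho=I/N$, the matrix $t_\rho/N$ is a semi-density matrix that is lower computable from $n$. So $\T_{I/N}\leq t_\rho\lem N\bmu$. Conversely $N\bmu$ is an $(I/N)$-test, and Proposition \ref{prp:weights} applies.
\end{proof}

\section{Plank Inequality}
When $\nu$ has rank one, the set $\{z:\nu[z]<1\}$ is a complex plank. There are far too many tests for a vector to avoid all of their planks. The following theorem shows that the ones it does not avoid can have a small sum.

\begin{thm}[Operator Plank Inequality]\label{thm:plank}
Let $T$ be a positive definite operator on a finite dimensional complex Hilbert space. Let $\{\nu_j\}$ be a countable family of positive semidefinite operators, with weights $w_j\geq0$ of finite sum $W$. Then there is a vector $z$ with
\[
T[z]\leq W\qquad\text{and}\qquad\sum_{j\,:\,\nu_j[z]<1}w_j\nu_j\leq T .
\]
\end{thm}
\begin{proof}
First assume that the family is finite. Let $\phi(s)=s$ for $0\leq s\leq1$ and $\phi(s)=1+\ln s$ for $s\geq1$. This function is continuously differentiable, with $s\phi'(s)=\min(s,1)$. The function
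\[
\Phi(z)=\sum_jw_j\,\phi(\nu_j[z])-T[z]
\]
tends to $-\infty$ as $\|z\|\to\infty$, so it has a maximum point $z$. Differentiating $\Phi(\sqrt{t}z)$ at $t=1$ gives
\[
T[z]=\sum_jw_j\min(\nu_j[z],1)\leq W .
\]

Fix a vector $v$. Each $\nu_j[z+\zeta v]$ is a sum of squared moduli of affine functions of $\zeta\in\C$. So its logarithm is subharmonic or identically $-\infty$. Since $u\mapsto\phi(e^u)$ is convex and nondecreasing, $\zeta\mapsto\phi(\nu_j[z+\zeta v])$ is subharmonic. Therefore its mean over the circle $|\zeta|=\varepsilon$ is at least $\phi(\nu_j[z])$.

If $\nu_j[z]<1$ and $\varepsilon$ is small, then $\phi$ is the identity on the values involved, and this mean is exactly $\nu_j[z]+\varepsilon^2\nu_j[v]$. Likewise the mean of $T[z+\zeta v]$ is $T[z]+\varepsilon^2T[v]$. As $z$ is a maximum point,
\[
0\geq\frac1{2\pi}\int_0^{2\pi}\Phi(z+\varepsilon e^{i\theta}v)\,d\theta-\Phi(z)\geq\varepsilon^2\Big(\sum_{j\,:\,\nu_j[z]<1}w_j\nu_j[v]-T[v]\Big).
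\]
This proves the finite case.

For an infinite family, let $z_m$ be the vector obtained for the first $m$ operators. These vectors lie in the compact set $\{T[z]\leq W\}$, so a subsequence converges to a point $z$ of that set. Let $J$ be a finite set of indices with $\nu_j[z]<1$. For large $m$ in the subsequence, $J\subseteq\{1,\dots,m\}$ and $\nu_j[z_m]<1$ for all $j\in J$. Hence $\sum_{j\in J}w_j\nu_j\leq T$. Taking the supremum over $J$ finishes the proof.
\end{proof}

Ball's theorem is the case $T=I$, $w_j=t_j^2$ and $\nu_j=(1+\varepsilon)t_j^{-2}\ket{v_j}\bra{v_j}$, with $\varepsilon\to0$. There no single term $w_j\nu_j$ is at most $I$, so the sum must be empty.

\section{Algorithmic Purification}
In this section, we first construct reference states with respect to which every state is typical. We then match a prescribed reference state.

\subsection{Neutral States}
The natural candidate for a neutral reference is $\bmu$, which is invertible. The following theorem confirms that it is neutral. It is not used in later proofs.

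\begin{thm}\label{thm:mu}
For all states $\sigma$, $\dd(\sigma|\bmu)\lea0$.
\end{thm}
\begin{proof}
Let $L\geq2$ be a power of two, and put
\[
P_s(\tau)=\sum_q\m_s(q)\min(L,\Tr\nu_{q,s}\tau).
\]
This quantity is at most $L$, and is nondecreasing in $s$ and in $\tau$. Take a computable list of pairs $(\sigma_s,\varepsilon_s)$ in which every pair of an elementary state and a positive rational occurs infinitely often. Let $\tau_0=0$. Let $\tau_{s+1}=\tau_s+\varepsilon_s\sigma_s$ if
\[
P_s(\tau_s+\varepsilon_s\sigma_s)>P_s(\tau_s)+L\varepsilon_s,
\]
and let $\tau_{s+1}=\tau_s$ otherwise.

By induction $L\Tr\tau_s\leq P_s(\tau_s)\leq L$. So $\tau=\lim\tau_s$ is a semi-density matrix, lower computable from $n$ and $L$, and $\tau\lem(\log L)^2\bmu$. We can therefore fix $L$, independently of $n$, so that $\Tr\nu\tau<L$ for every $\bmu$-test $\nu$.

Suppose that $\Tr\T_{\bmu}\sigma>L$ for some state $\sigma$. Then there is a finite set of programs $q$, lower computing $\bmu$-tests $\nu_q$, with $\sum_q\m(q/n)\Tr\nu_q\sigma>L$. By continuity we may take $\sigma$ to be elementary. Choose a rational $\varepsilon>0$ with $\Tr\nu_q(\tau+\varepsilon\sigma)<L$ for these $q$. Then $\varepsilon\sigma$ is added at every large enough step at which $(\sigma,\varepsilon)$ is listed. This contradicts $\Tr\tau\leq1$.
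\end{proof}

Full rank turns out to be unnecessary.

\begin{thm}[Neutral Pure State]\label{thm:neutral}
For every $n$ there is a pure $n$ qubit state $\xi$ such that $\dd(\sigma|\xi)\leq0$ for all states $\sigma$.
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:plank} with $T=I$ to all lower computable matrices $\nu$, with weights $\ml(\nu/n)$. By (\ref{eq:total}), the resulting vector is $z=t\xi$ for a unit vector $\xi$ and some $0\leq t<1$. Every $\xi$-test has $\nu[z]\leq t^2<1$. Hence $\T_\xi\leq I$.
\end{proof}

\subsection{Matching a Mixed State}
To match a state $\rho$, we replace the identity in the last proof by $I+\T_\rho$. Two more steps are needed. The vector $z$ must be shown to have length bounded below, and the tests for $\rho$ must be recovered from the tests for $\xi$.

\begin{thm}[Algorithmic Purification]\label{thm:purify}
For every $n$ qubit state $\rho$ there is a pure $n$ qubit state $\xi$ such that
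\begin{enumerate}
\item $\dd(\xi|\rho)\lea0$,
\item $\dd(\sigma|\xi)\lea\dd(\sigma|\rho)$ for all states $\sigma$,
\item if $\rho$ is elementary, then $\dd(\sigma|\rho)\lea\dd(\sigma|\xi)+2\K(\rho/n)$ for all states $\sigma$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $V=\{v:\T_\rho[v]<\infty\}$. This is a subspace, since $\nu[u+v]\leq2\nu[u]+2\nu[v]$ for $\nu\geq0$. On $V$, the form $T=I+\T_\rho$ is finite and positive definite. Since $\Tr\T_\rho\rho\leq1$, some unit eigenvector $u$ of $\rho$ has $\T_\rho[u]\leq1$. So $u\in V$ and $T[u]\leq2$.

Apply Theorem \ref{thm:plank} on $V$ to the restrictions of all lower computable matrices $\nu$, with weights $\ml(\nu/n)$. We obtain $z\in V$ with $\|z\|^2\leq T[z]<1$ and
\begin{equation}\label{eq:main}
\sum_{\nu\,:\,\nu[z]<1}\ml(\nu/n)\,\nu[v]\leq T[v]\qquad\text{for all }v\in V .
\end{equation}
Since $\ml(2^jI/n)\gem j^{-2}$, there is a constant $L$ with $\ml(LI/n)L>2$ for all $n$. If $L\|z\|^2<1$, then the single term $\nu=LI$ would violate (\ref{eq:main}) at $v=u$. So $1/L\leq\|z\|^2<1$. Let $\xi=z/\|z\|$.

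(1) We have $\T_\rho[\xi]\leq T[z]/\|z\|^2\leq L$.

(2) Every $\xi$-test has $\nu[z]<1$. So for $v\in V$, inequality (\ref{eq:main}) and Proposition \ref{prp:weights} give
\[
\T_\xi[v]\leq\|v\|^2+\T_\rho[v]\lem\T_\rho[v].
\]
For $v\notin V$ the right side is infinite.

(3) Let $\kappa=\K(\rho/n)$, and let $Q$ be the projection onto the support $S$ of $\rho$. The matrices $2^j(I-Q)$ are $\rho$-tests, of weight $\gem2^{-\kappa}j^{-2}$. So $\T_\rho[v]=\infty$ for all $v\notin S$, and hence $\xi\in S$. The same matrices are then $\xi$-tests, so $\T_\xi[v]=\infty$ for all $v\notin S$.

It remains to treat $v\in S$. Proposition \ref{prp:weights} gives $2^{-\kappa}t_\rho\lem\T_\rho$. By (1), $t_\rho[\xi]\leq c2^\kappa$ for an absolute integer constant $c$. So $t_\rho/(c2^\kappa)$ is a $\xi$-test. It is lower computable from the pair $(\rho,\kappa)$, whose complexity given $n$ is $\eqa\kappa$. By Propositions \ref{prp:weights} and \ref{prp:universal},
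\[
\T_\xi[v]\gem2^{-2\kappa}t_\rho[v]\geq2^{-2\kappa}\T_\rho[v].\qedhere
\]
\end{proof}

Since $\K((I/N)/n)\eqa0$, we get the following corollary.

\begin{cor}\label{cor:twin}
For every $n$ there is a pure $n$ qubit state $\xi$ such that for all states $\sigma$,
\[
\dd(\sigma|\xi)\eqa\dd(\sigma|2^{-n}I)\eqa n-\HH(\sigma).
\]
\end{cor}

\section{Rarity of Purifications}
For an $n$ qubit state $\tau$ and $k\geq1$, let
\[
\D(\tau)=\sup_\sigma\dd(\sigma|\tau),\qquad
\Delta_k(\tau)=\sup_\sigma\big|\,\dd(\sigma|\tau^{\otimes k})-\dd(\sigma|2^{-kn}I)\,\big|,
\]
where $\sigma$ ranges over states of $n$ and $kn$ qubits, respectively. Theorem \ref{thm:neutral} gives a pure state with $\D\leq0$, and Corollary \ref{cor:twin} gives one with $\Delta_1=O(1)$. In this section, we study how special these states are.

\subsection{Measure}
We need a version of Theorem \ref{thm:plank} that produces many vectors. Its proof uses the Alexandrov--Bakelman--Pucci method of estimating the volume of a contact set; see \citet{CaffarelliCa95}.

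\begin{lmm}\label{lmm:volume}
Let $T$, $\nu_j$ and $w_j$ be as in Theorem \ref{thm:plank}, on the space $\C^N$, with $W\leq1$. For $\lambda>0$, the set
\[
Z=\Big\{z\;:\;T[z]\leq1+2\lambda,\quad\sum_j\frac{w_j\,\nu_j}{(1+\nu_j[z])^2}\leq\frac T\lambda\Big\}
\]
has volume at least that of $\{z:T[z]\leq1\}$.
\end{lmm}
\begin{proof}
After a linear change of variables, $T=I$. We may assume that the family is finite, because $Z$ is the decreasing intersection of the compact sets defined by its initial segments. View $\C^N$ as $\mathbb{R}^{2N}$, with unit ball $B$, and let
\[
F(z)=\sum_jw_j\ln(1+\nu_j[z]),\qquad G(z)=z-\tfrac\lambda2\nabla F(z).
\]
Let $F''$ be the real Hessian, so $G'=I-\frac\lambda2F''$. Let $X$ be the closed set of $z$ with $G(z)\in B$ and $G'(z)\geq0$. For each $g\in B$, the function $\lambda F(z)-\|z-g\|^2$ has a maximum point, where $G(z)=g$ and $G'(z)\geq0$. So $G(X)=B$.

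Computing the Laplacian of $\zeta\mapsto F(z+\zeta v)$ at $0$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:levi}
\frac{F''(v,v)+F''(iv,iv)}4=\sum_jw_j\left(\frac{\nu_j[v]}{1+\nu_j[z]}-\frac{|\bra{z}\nu_j\ket{v}|^2}{(1+\nu_j[z])^2}\right)\geq\sum_j\frac{w_j\,\nu_j[v]}{(1+\nu_j[z])^2}.
\end{equation}
For $z\in X$, the left side is at most $\|v\|^2/\lambda$. Also $z\cdot\nabla F(z)\leq2$, so
\[
\|z\|^2=z\cdot G(z)+\tfrac\lambda2\,z\cdot\nabla F(z)\leq\tfrac12(\|z\|^2+1)+\lambda .
\]
Thus $X\subseteq Z$.

Summing (\ref{eq:levi}) over a complex orthonormal basis shows that $\Tr F''\geq0$. So on $X$ the matrix $G'$ is positive semidefinite with trace at most $2N$. By the AM--GM inequality, $0\leq\det G'\leq1$ there. The area formula gives $\vol B\leq\int_X\det G'\leq\vol X\leq\vol Z$.
\end{proof}

\begin{thm}\label{thm:measure}
Let $\Lambda$ be the uniform distribution on pure $n$ qubit states. There is a constant $b$ such that for all $n,j\geq1$, and for both $f=\D$ and $f=\Delta_1$,
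\begin{enumerate}
\item $\Lambda\{\xi:f(\xi)\leq j+2\log j+b\}\geq\frac12\exp(-3\cdot2^{n-j})$,
\item $\Lambda\{\xi:f(\xi)\leq j-2\log j-b\}\leq\exp(-\frac12\cdot2^{n-j})$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $\lambda=2^{-j}$. Take $T=I$ if $f=\D$, and $T=I+\lambda N\bmu$ if $f=\Delta_1$. In both cases $T\geq I$ and $\det T\leq e^{\lambda N}$. Apply Lemma \ref{lmm:volume} to all lower computable matrices, with weights $\ml(\nu/n)$.

We measure volume in units of the unit ball. Then $\vol Z\geq1/\det T\geq e^{-\lambda N}$. The ball $\{\|z\|^2<1/4\}$ has volume $4^{-N}\leq\frac12e^{-\lambda N}$. Removing it from $Z$ leaves a set $Z'$ of volume at least $\frac12e^{-\lambda N}$. This set lies in the ball $\{\|z\|^2\leq1+2\lambda\}$, of volume at most $e^{2\lambda N}$. So the states $\xi=z/\|z\|$ with $z\in Z'$ have $\Lambda$-measure at least $\frac12e^{-3\lambda N}$.

For such a state, every $\xi$-test has $\nu[z]\leq\|z\|^2\leq2$. Hence $\T_\xi\leq9\cdot2^jT$, which proves the claim for $\D$. For $\Delta_1$ it gives $\T_\xi\lem2^jN\bmu$. In the other direction, $\lambda N\bmu[\xi]\leq4T[z]\leq8$. So $\lambda N\bmu/8$ is a $\xi$-test, and $\T_\xi\gem2^{-j}j^{-2}N\bmu$. The claim follows from Proposition \ref{prp:universal}.

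(2) If $|\xi_{0^n}|^2\leq2^{-j}$, then the test $2^j\ket{0^n}\bra{0^n}$ shows that $\D(\xi)>j-2\log j-O(1)$. If $|\xi_x|^2\leq2^{-n-j}$ for some $x$, then the test $2^{n+j}\ket{x}\bra{x}$ shows that
\[
\dd(\ket{x}|\xi)>n-\K(x/n)+j-2\log j-O(1).
\]
Since $\dd(\ket{x}|I/N)\eqa n-\K(x/n)$, this gives $\Delta_1(\xi)>j-2\log j-O(1)$.

Under $\Lambda$, the vector $(|\xi_x|^2)_x$ is uniform on the simplex. So each of the events $|\xi_{0^n}|^2>2^{-j}$ and $\min_x|\xi_x|^2>2^{-n-j}$ has probability $(1-2^{-j})^{N-1}\leq\exp(-2^{n-j-1})$.
\end{proof}

Taking $j=\lfloor n-\log n\rfloor$ shows that a random pure state has $\D$ and $\Delta_1$ at least $n-O(\log n)$, with probability at least $1-e^{-n/2}$.

\subsection{Real and Product States}
The proof of Theorem \ref{thm:plank} averages over a complex phase. The following theorem shows that complex amplitudes are necessary, and so is entanglement across every cut.

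\begin{thm}\label{thm:realproduct}
Let $\xi$ be a pure state that has real amplitudes, or that is a product across some division of the qubits into two nonempty sets. Then some basis state has infinite deficiency with respect to $\xi$. In particular $\D(\xi)=\Delta_1(\xi)=\infty$.
\end{thm}
\begin{proof}
In this proof, constants may depend on $n$. Let $j\geq2$ and $M=2^j$.

Suppose that $\xi$ is real. Choose $y$ maximizing $|\xi_y|$, and any $x\neq y$. There is an integer $p$ with $|p|\leq M$ and $|p-M\xi_x/\xi_y|\leq1$. Let $\ket{a}=M\ket{x}-p\ket{y}$. Then $\ket{a}\bra{a}$ is a $\xi$-test of weight $\gem1/(Mj^2)$, and its value at $\ket{x}$ is $M^2$. So $\T_\xi[\ket{x}]\gem2^j/j^2$ for every $j$.

Suppose that $\xi=\alpha\otimes\beta$. Choose $x,y$ for $\alpha$ and $x',y'$ for $\beta$ as above, and put $u=M\alpha_x/\alpha_y$ and $u'=M\beta_{x'}/\beta_{y'}$. For Gaussian integers $p,p'$ of modulus at most $2M$, let
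\[
\ket{a_{p,p'}}=M^{-1}\big(M\ket{x}-\bar p\ket{y}\big)\otimes\big(M\ket{x'}-\bar p'\ket{y'}\big).
\]
The matrix $\ket{a_{p,p'}}\bra{a_{p,p'}}$ has value $M^2$ at $\ket{xx'}$, and it is a $\xi$-test whenever $|p-u|\,|p'-u'|\leq M$.

For each $1\leq i<j$, there are $\gem4^i$ choices of $p$ with $2^i<|p-u|\leq2^{i+1}$. There are $\gem M^24^{-i}$ choices of $p'$ with $|p'-u'|\leq M2^{-i-1}$. All of these have modulus at most $2M$. So there are $\gem jM^2$ such tests, each of weight $\gem\m(j/n)M^{-4}$. By Proposition \ref{prp:weights}, $\T_\xi[\ket{xx'}]\gem j\,\m(j/n)$. This is unbounded as $j$ ranges over the powers of two.
\end{proof}

\section{Copies}
In this section, we allow tests to act on $k\geq2$ copies of the reference state, and constants may depend on $k$. A pure state is now detected by the antisymmetric subspace. We show that much more than rank $k$ is needed to hide from all tests.

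\begin{thm}\label{thm:lower}
Let $k\geq2$, and let $\tau$ be an $n$ qubit state of rank at most $r$. If $r<k\leq2^n$, then $\Delta_k(\tau)=\infty$. For every $r$,
\[
\Delta_k(\tau)\geq a-2\log(a+1)-O_k(1),\qquad\text{where }a=k\lfloor k/2\rfloor\, n/r .
\]
\end{thm}
\begin{proof}
If $r<k\leq N$, then the projection $P$ onto the antisymmetric subspace is nonzero and $\Tr P\tau^{\otimes k}=0$. The tests $2^jP$ give infinite deficiency to every state in its range.

For the second claim, let $h=\lfloor k/2\rfloor$. We may assume $N>2h$, since otherwise $a=O_k(1)$. Write $\tau=A^*A$, where $A$ is an $r\times N$ matrix. The squared norms of the columns $A\ket{x}$ sum to $1$, so we can choose $N/2$ columns of norm at most $\sqrt{2/N}$. Their $h$ element subsets give
\[
M=\binom{N/2}{h}\geq\Big(\frac N{2h}\Big)^h
\]
sums, all in a ball of radius $R=h\sqrt{2/N}$ in $\mathbb{R}^{2r}$.

Let $\delta\leq2R$ be the least distance between the sums of two different subsets. Comparing volumes gives $M(\delta/2)^{2r}\leq(2R)^{2r}$. Let $v$ be the difference of the indicator vectors of two subsets at distance $\delta$. Then $v$ is nonzero, has entries in $\{0,\pm1\}$, has at most $k$ nonzero entries, and
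\[
\tau[v]=\delta^2\leq16R^2M^{-1/r}\leq32h^2(2h)^h\,N^{-1-h/r}.
\]
So for an integer $c$ depending only on $k$, the matrix
\[
\nu=c^{-1}\,2^{kn+\lfloor a\rfloor}\,(\ket{v}\bra{v})^{\otimes k}
\]
is a $\tau^{\otimes k}$-test.

Let $X=x_1\cdots x_k$ list the support of $v$, with repetitions if necessary. The test $\nu$ is computable from $X$, $\lfloor a\rfloor$ and $k$ signs. Its value at $\ket{X}$ is $c^{-1}2^{kn+\lfloor a\rfloor}$. Hence
\[
\dd(\ket{X}|\tau^{\otimes k})\geq kn-\K(X/kn)+a-2\log(a+1)-O_k(1).
\]
By Proposition \ref{prp:universal}, $\dd(\ket{X}|2^{-kn}I)\eqa kn-\K(X/kn)$, and the claim follows.
\end{proof}

A random state attains this bound up to a constant factor. The proof needs the following small ball estimate, which uses the block decomposition of \citet{Hoeffding63}.

\begin{lmm}\label{lmm:small}
Let $r\geq2k$ and $s=\lfloor r/k\rfloor$. Let $\tau=\frac1r\sum_{i=1}^r\ket{\psi_i}\bra{\psi_i}$, where the $\psi_i$ are independent with distribution $\Lambda$. For a nonzero positive semidefinite $\nu$ on $kn$ qubits, put $\bar\nu=N^{-k}\Tr\nu$. Then
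\[
\Pr\big(\Tr\nu\tau^{\otimes k}\leq1\big)\leq(8^k/\bar\nu)^{s/2}.
\]
\end{lmm}
\begin{proof}
For a fixed unit vector $e$, the variable $N|\langle e|\psi_1\rangle|^2$ has density at most $1$. So its $-\frac12$ moment is at most $\int_0^1t^{-1/2}dt=2$. By the spectral decomposition and the convexity of $t^{-1/2}$, every nonzero $A\geq0$ satisfies
\[
\E\,A[\psi_1]^{-1/2}\leq2(\Tr A/N)^{-1/2}.
\]
Applying this to one tensor factor at a time gives $\E\,\nu[\psi_1\otimes\dots\otimes\psi_k]^{-1/2}\leq2^k\bar\nu^{-1/2}$.

Let $U$ be the average of $\nu[\psi_{i_1}\otimes\dots\otimes\psi_{i_k}]$ over all $k$-tuples of distinct indices. Since $r\geq2k$, these are at least a $2^{-k}$ fraction of all tuples, so $\Tr\nu\tau^{\otimes k}\geq2^{-k}U$.

Each ordering of the indices gives $s$ disjoint consecutive $k$-tuples, whose values $Y_1,\dots,Y_s$ are independent. The variable $U$ is the average, over all orderings, of $(Y_1+\dots+Y_s)/s$. By Jensen's inequality and the AM--GM inequality,
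\[
\E\,U^{-s/2}\leq\E\Big(\frac{Y_1+\dots+Y_s}s\Big)^{-s/2}\leq\prod_{i=1}^s\E\,Y_i^{-1/2}\leq(4^k/\bar\nu)^{s/2}.
\]
Markov's inequality now bounds $\Pr(U\leq2^k)$ by $(8^k/\bar\nu)^{s/2}$.
\end{proof}

\begin{thm}\label{thm:upper}
For $k\geq2$ and $r\geq2k$, there is an $n$ qubit state $\tau$ of rank at most $r$ with
\[
\Delta_k(\tau)\leq b+2\log(b+1)+O_k(1),\qquad\text{where }b=2kn/\lfloor r/k\rfloor .
\]
\end{thm}
\begin{proof}
Let $\tau$ and $s\geq2$ be as in Lemma \ref{lmm:small}. In this proof $\bmu$ acts on $kn$ qubits, and $\T=\T_{2^{-kn}I}\eqm N^k\bmu$. Let $j$ be the least integer with $2^j\geq8^k(4N^k)^{2/s}$, so that $j\leq b+O(k)$. Call a lower computable $\nu$ \emph{light} if $\bar\nu\leq2^j$, and \emph{heavy} otherwise.

If $\nu$ is light, then $2^{-j}\nu$ is a $(2^{-kn}I)$-test. By Proposition \ref{prp:weights}, the light matrices contribute $\lem2^jj^2\,\T$ to $\T_{\tau^{\otimes k}}$.

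If $\nu$ is heavy, then Lemma \ref{lmm:small} and $s\geq2$ give
\[
\Tr\nu\cdot\Pr(\nu\text{ is a }\tau^{\otimes k}\text{-test})\leq N^k\,\bar\nu\,(8^k/\bar\nu)^{s/2}\leq N^k\,2^j\,(8^k/2^j)^{s/2}\leq2^j/4 .
\]
By (\ref{eq:total}) and Markov's inequality, with probability at least $3/4$ the heavy matrices contribute a matrix of trace at most $2^j$. Such a matrix is at most $2^jI\lem2^j\T$. In this event $\T_{\tau^{\otimes k}}\lem2^jj^2\,\T$.

For the reverse inequality, $\E(\ket{\psi_1}\bra{\psi_1})^{\otimes m}$ is the projection onto the symmetric subspace divided by $\binom{N+m-1}{m}$. So it is at most $m!\,N^{-m}I$. Expanding $\tau^{\otimes k}$ and grouping equal indices gives $\E\,\tau^{\otimes k}\leq k!\,N^{-k}I$. Thus with probability at least $3/4$, the matrix $N^k\bmu/(4\,k!)$ is a $\tau^{\otimes k}$-test. In this event $\T_{\tau^{\otimes k}}\gem\T$. Some $\tau$ lies in both events.
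\end{proof}

\begin{cor}
For every $k\geq2$ and every large enough constant $c$, the least rank of an $n$ qubit state with $\Delta_k\leq c$ is $\Theta(n)$, with implied constants depending on $k$ and $c$. For $k=1$ and large enough $c$, the least rank is $1$.
\end{cor}
\begin{proof}
Theorem \ref{thm:lower} shows that $n/r$ must be bounded, and Theorem \ref{thm:upper} with $r=kn$ gives the upper bound. The last claim is Corollary \ref{cor:twin}.
\end{proof}

\section{Discussion}
Several problems remain open. Part 3 of Theorem \ref{thm:purify} is proved only for elementary $\rho$, and with the term $2\K(\rho/n)$. Is every state, computable or not, matched in both directions by a pure state up to an absolute constant? Our proof uses a single lower computable test that dominates all $\rho$-tests, which a non computable $\rho$ need not have.

For two copies and rank $r\geq4$, the best error lies between $2n/r$ and $4n/\lfloor r/2\rfloor$, up to lower order terms. What is the exact coefficient, and what happens for $k\leq r<2k$? Finally, the states in Theorem \ref{thm:neutral} are obtained by compactness. What computational power is needed to produce one for every $n$?

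\end{document}
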